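# Counting the Turns of Gradient Descent Trajectories Around Saddle Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many times the unstable projection of a gradient-descent trajectory can reverse direction before the trajectory leaves a small saddle neighborhood. A trajectory may stay in the neighborhood arbitrarily long. Nevertheless, at every nondegenerate analytic saddle the number of reversals is less than the number of generators of an ideal determined by the function and the step size. With one unstable direction, the sharp bounds are $1$ in the plane, $d$ for polynomials of degree $d\ge3$ in three variables, and $n(n-1)/2$ for generic functions of $n$ variables. Special cubic polynomials allow exponentially many reversals, even when the saddle is almost perfectly conditioned. All these counts are realized by trajectories with linear exit time.

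*Keywords:* Exit-time analysis; Gradient descent; Strict-saddle property; Descartes' rule of signs.

## 1. Introduction

Gradient descent with a random initialization almost never converges to a strict saddle point [3], but it can spend a long time near one. Dixit, Gürbüzbalaban and Bajwa [1] studied this delay for trajectories that start on the boundary of a ball of radius $\epsilon$ around a saddle $\mathbf x^*$. They call an exit time *linear* if it is $O(\log\epsilon^{-1})$. Their elementary argument for linear exit follows the unstable projection
$$y_k=\langle \mathbf v_n,\mathbf x_k-\mathbf x^*\rangle,$$
where $\mathbf v_n$ is a Hessian eigenvector of negative curvature, and it requires $y_k$ to grow monotonically. In their last appendix they construct a trajectory whose projection fails to grow at the first step, grows afterwards, and still exits in linear time.

That example shows that the projection can turn around once. *How many times can it turn?*

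For a quadratic function it never turns, so the answer depends on the nonlinear terms. These cannot be treated as small errors, because a turn occurs only where they are as large as the linear term. Nor does a bound on the exit time help, since the exit time is unbounded over the boundary of the ball. We answer the question for exact trajectories, uniformly in the initial point.

### 1.1 Relation to prior work

The closest works are [1] and its sequel [2]. The sequel shows that the *distance* to the saddle first contracts and then expands, so it turns at most once. Bégout, Bolte, Mariotti and Silva [5] describe the asymptotic directional alignment of generic gradient trajectories.

In continuous time, the non-oscillation problem asks whether a convergent gradient trajectory meets each analytic set in finitely many components. See [6] for background and the recent preprints [7, 8] for general treatments. Kaiser, Rolin and Speissegger [10] prove a finiteness property, o-minimality, for passages near non-resonant planar saddles. In discrete time, Scanlon [9] describes the zeros of an analytic function along an orbit near a fixed point of certain product maps. These results concern finiteness. To our knowledge, none of them counts the oscillations during a saddle passage.

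Two of our tools come from elsewhere. Obtaining a linear equation from an ascending chain of ideals is the method of Novikov and Yakovenko [11], in the tradition of the Bautin ideal [12]. Their bounds grow with the length of the time interval. Factoring a linear equation into first-order equations and applying Rolle's theorem is due to Pólya [13], with a discrete theory by Hartman [14]. The step added here is to show that, at a saddle, the linear equation has positive characteristic roots and admits such a factorization over the entire passage.

### 1.2 Our contributions

First, we prove a Descartes-type bound for every analytic function of the iterates near a nondegenerate analytic saddle (Theorem 2). It needs no eigenvalue gap, no non-resonance condition and no condition on the initial projection.

Second, we find the exact maximal number of turns in dimensions two and three, and for generic functions in every dimension (Theorem 3).

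Third, for generic coefficients we compute the bound from the list of monomials that occur in the function (Theorem 4).

Finally, we show that the number of turns for polynomials is bounded in terms of degree and dimension, and that any such bound is at least exponential in the dimension (Theorem 5). Table 1 places these results among the earlier ones.

**Table 1.** Comparison with related work.

| Reference | Dynamics | Quantity followed | Conclusion |
|---|---|---|---|
| [1] | Gradient descent | Unstable projection | No turn if $y_0\ge C\epsilon^2$; one turn is possible |
| [2] | Gradient descent | Distance to the saddle | At most one turn |
| [7, 8] | Gradient flow | Visits to analytic or definable sets | Non-oscillation |
| [11] | Polynomial flows | Polynomials | Bound grows with elapsed time |
| This work | Gradient descent | Any analytic function | Bound independent of elapsed time; sharp counts for the unstable projection |

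### 1.3 Notation

Norms are Euclidean or operator norms, and $\bar{\mathcal B}_\epsilon$ is the closed ball of radius $\epsilon$ about the origin. For a multi-index $\beta$ we write $\mathbf u^\beta=\prod_i u_i^{\beta_i}$ and $|\beta|=\sum_i\beta_i$. Constants $C$ may change from line to line but never depend on the trajectory or its length.

Sign changes of a real sequence are counted after deleting its zeros. We also write $S^+(s)$ for the largest $m$ for which there are indices $k_0<\dots<k_m$ such that the numbers $(-1)^is_{k_i}$ are all nonnegative or all nonpositive. It bounds the number of sign changes of $s$. Unless $s$ vanishes identically, it also bounds the number of zeros.

## 2. Problem formulation

Let $n\ge2$ and let $\mathbf x^*$ be a strict saddle of $f:\mathbb R^n\to\mathbb R$. After a translation and a rotation,
$$\mathbf x^*=\mathbf 0,\qquad \nabla^2f(\mathbf 0)=\operatorname{diag}(\lambda_1,\dots,\lambda_n),\qquad \lambda_n<0 .$$
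We write points as $\mathbf u=(\mathbf u',y)$, where $y=u_n$. The saddle has *index one* if $\lambda_1,\dots,\lambda_{n-1}>0$. Gradient descent is the iteration
$$\mathbf x_{k+1}=g(\mathbf x_k),\qquad g(\mathbf u)=\mathbf u-\alpha\nabla f(\mathbf u).$$
Its linear part is $\mathbf Q=\operatorname{diag}(q_1,\dots,q_n)$, where $q_i=1-\alpha\lambda_i$.

For $\|\mathbf x_0\|=\epsilon$, the exit time is $K_{exit}=\inf\{k:\|\mathbf x_k\|>\epsilon\}$, which may be infinite. A **turn** is a sign change of the sequence $(y_{k+1}-y_k)_{0\le k<K_{exit}}$. We want to determine the **turn number**
$$T(f,\alpha)=\limsup_{\epsilon\to0}\ \sup_{\|\mathbf x_0\|=\epsilon}\ \#\{\text{turns of the trajectory from }\mathbf x_0\}.$$

### 2.1 Assumptions

- **A1.** *The function $f$ is real analytic near the saddle.*
- **A2.** *The saddle is nondegenerate: $\lambda_i\ne0$ for all $i$.*
- **A3.** *The step size satisfies $\alpha>0$ and $\alpha\max_i\lambda_i<1$.*

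Assumptions A1 and A2 are also made in [1]. If $\nabla f$ is $L$-Lipschitz, A3 covers every $\alpha<1/L$, and it covers $\alpha=1/L$ unless $\max_i\lambda_i=L$. Under A2 and A3, every $q_i$ is positive and different from $1$.

Neither A1 nor A3 can simply be dropped.

**Proposition 1.** *Let $n=2$ and $\lambda_2<0<\lambda_1$. If $0<\alpha\lambda_1<1$, some $C^\infty$ function with this Hessian has $T(f,\alpha)=\infty$. If $1<\alpha\lambda_1<2$, some quartic polynomial with this Hessian has $T(f,\alpha)=\infty$.*

The proof is in Appendix F.

## 3. Turns of gradient trajectories around a strict saddle point

### 3.1 Intuition behind the number of turns

Suppose the saddle has index one. A turn requires $y=O(\epsilon^2)$. At that scale the stable coordinates evolve almost linearly, and their products drive $y$. This suggests
$$y_k\approx c\,q_n^k+\sum_{i\le j<n}c_{ij}(q_iq_j)^k .$$
By Descartes' rule, a sum of $1+\binom n2$ exponentials with positive bases turns at most $\binom n2$ times.

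This is only a heuristic. The neglected terms matter near every turn, and they take over when some of the $c_{ij}$ vanish. In fact the predicted bound is correct for generic functions and exponentially wrong for others.

### 3.2 Warm-up: three turns in three dimensions

Take $\alpha=1$ and
$$f=\tfrac14u_1^2+\tfrac38u_2^2-\tfrac12y^2+y\,(u_1-2u_2)^2 .$$
Start at $(32s,\,32s,\,515.5\,s^2)$. As $s\to0$, the rescaled iterates $(u_1/s,\,u_2/s,\,y/s^2)$ converge to those of the map
$$(u_1,u_2,y)\mapsto\big(u_1/2,\ u_2/4,\ 2y-(u_1-2u_2)^2\big).$$
The rescaled projection takes the values $515.5,\ 7,\ 14,\ 12,\ 15$. Three turns therefore occur in arbitrarily small balls. Theorem 3 shows that, in a small enough ball, no trajectory of this function makes four.

### 3.3 An informal statement of the main result

**Theorem 1 (Informal Main Result).** *Under A1–A3 the turn number is finite. For saddles of index one, its largest value is $1$ in dimension two, $d$ for polynomials of degree $d\ge3$ in dimension three, and $\binom n2$ for generic functions in dimension $n$. For some cubic polynomials it is at least $2^{\lfloor (n-3)/2\rfloor}$.*

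The formal statements are Theorems 2–5.

### 3.4 Brief overview of results and proof sketch

1. A trajectory that stays in the ball is exponentially close to the saddle away from its two ends (Lemma 1).
2. Any analytic function of the iterates obeys an exact linear recurrence. Its coefficients are nearly constant and its characteristic roots are positive (Lemma 2).
3. Descartes' bound survives perturbations that decay from the two ends, even when roots are repeated (Lemmas 3 and 4).
4. The order of the recurrence is computed algebraically (Theorems 3 and 4).
5. Lower bounds follow by rescaling, as in the warm-up (Lemma 5).

### 3.5 Analysis of exact trajectories using ideals of analytic germs

Let $\mathcal R$ be the ring of real analytic germs at the origin, and let $\mathfrak m$ be the ideal of germs that vanish there. Put $U\phi=\phi\circ g$. For a nonzero $\phi\in\mathcal R$, define
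$$I(\phi)=(\phi,\,U\phi,\,U^2\phi,\dots),\qquad \nu(\phi)=\dim_{\mathbb R}I(\phi)/\mathfrak mI(\phi).$$
Thus $\nu(\phi)$ is the least number of generators of the ideal $I(\phi)$. It is finite because $\mathcal R$ is Noetherian.

**Lemma 1.** *Let $f\in C^3$ satisfy A2 and A3. There is $\sigma\in(0,1)$ such that, for all small $\epsilon$, every trajectory $\mathbf x_0,\dots,\mathbf x_K$ in $\bar{\mathcal B}_\epsilon$ satisfies*
$$\|\mathbf x_k\|\le\epsilon\,(\sigma^k+\sigma^{K-k}).$$

We say that a function $\phi$ has a *positive recurrence of order $N$* if, near the origin,
$$P(U)\phi=\sum_{i<N}b_i\,U^i\phi ,\tag{1}$$
where $P$ is a monic polynomial of degree $N$ whose roots are all real and positive, and $b_i(\mathbf u)=O(\|\mathbf u\|)$.

**Lemma 2.** *Under A1–A3, every nonzero $\phi\in\mathcal R$ has a positive recurrence of order $\nu(\phi)$.*

These two lemmas are proved in Appendix A. Equation (1) has no additive remainder, so it stays informative however small $\phi(\mathbf x_k)$ becomes.

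**Lemma 3.** *Let $\mathbf J$ be the $N\times N$ matrix with diagonal $\rho_1\ge\dots\ge\rho_N>0$, ones on the superdiagonal, and zeros elsewhere. Let $\sigma\in(0,1)$. There is $\eta>0$, independent of $K$, with the following property. Suppose*
$$\mathbf z_{k+1}=(\mathbf J+\mathbf E_k)\mathbf z_k,\qquad \|\mathbf E_k\|\le\eta(\sigma^k+\sigma^{K-k})\qquad(0\le k<K),$$
*where each $\mathbf E_k$ vanishes outside its last row. Then the sequence of first coordinates of $\mathbf z_0,\dots,\mathbf z_K$ either vanishes identically or has $S^+\le N-1$.*

**Lemma 4.** *Let $f\in C^3$ satisfy A2 and A3, and let $\phi$ have a positive recurrence of order $N$. For all small $\epsilon$ and every trajectory $\mathbf x_0,\dots,\mathbf x_K$ in $\bar{\mathcal B}_\epsilon$, the sequence $\phi(\mathbf x_k)$ either vanishes identically or has $S^+\le N-1$.*

These are proved in Appendix B. Lemmas 2 and 4 together give the general bound.

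**Theorem 2.** *Assume A1–A3 and let $\phi\in\mathcal R$ be nonzero. There is $\epsilon_0>0$ such that, along every trajectory $\mathbf x_0,\dots,\mathbf x_K$ in $\bar{\mathcal B}_{\epsilon_0}$, of any length, the sequence $\phi(\mathbf x_k)$ either vanishes identically or has $S^+\le\nu(\phi)-1$. In particular,*
$$T(f,\alpha)\le\nu(Uy-y)-1<\infty .$$

**Remark 1.** The theorem holds for saddles of any index. If $\pi(\mathbf u)$ is the squared length of the projection onto the whole unstable subspace, the choice $\phi=U\pi-\pi$ bounds the turns of that length. The choice $\phi=y$ shows that a trajectory either lies in the hyperplane $y=0$ until it exits, or meets that hyperplane at most $\nu(y)-1$ times before exiting.

The next lemma produces trajectories with many turns. Given weights $\omega_i\ge1$ with $\omega_n>1$, let $\mathbf D_s=\operatorname{diag}(s^{\omega_1},\dots,s^{\omega_n})$. The *leading part* of a vector consists of its coordinates of weight one.

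**Lemma 5.** *Let $f\in C^3$, with $|q_i|<1$ for $i<n$ and $q_n>1$. Suppose $\mathbf D_s^{-1}\circ g\circ \mathbf D_s\to g_0$ locally uniformly as $s\to0^+$. Suppose also that some trajectory of $g_0$, starting with nonzero leading part, has $m$ sign changes in the increments of $y$. Then for every small $\epsilon$ there is a trajectory of $g$ with $\|\mathbf x_0\|=\epsilon$, at least $m$ turns, and $K_{exit}=O(\log\epsilon^{-1})$.*

The proof is in Appendix E.

**Theorem 3.** *Let the saddle have index one, and assume A3.*

*(a) If $n=2$ and $f$ is analytic, then $T(f,\alpha)\le1$.*

*(b) Let $n=3$ and let $f$ be analytic. If $\partial_yf(u_1,u_2,0)$ vanishes identically, then $T(f,\alpha)=0$. If it vanishes to finite order $p$ at the origin, then $T(f,\alpha)\le p+1$. In particular, $T(f,\alpha)\le d$ for polynomials of degree $d$.*

*(c) Let $n\ge2$ and $f\in C^4$. Suppose that the derivatives $\partial_i\partial_j\partial_nf(\mathbf 0)$ are nonzero and the products $q_iq_j$ are distinct, for $i\le j<n$. Then $T(f,\alpha)\le\binom n2$.*

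*All three bounds are attained. Equality holds in (a) for a cubic, in (b) for a polynomial of degree $p+1$ for every $p\ge2$, and in (c) on a nonempty open set of third-order Taylor polynomials. In each case the maximal count occurs at every small radius, on a trajectory with linear exit time.*

The upper bounds are proved in Appendix C and their sharpness in Appendix E. The conditions in (c) are open and dense, and (c) does not need analyticity. Part (a) says that the single turn found in [1] is the most an analytic planar saddle allows.

Symmetry often forces Taylor coefficients to vanish, and then (c) does not apply. To cover such cases, fix a set $\mathcal A$ of multi-indices of degree at least three and consider analytic functions
$$f(\mathbf u)=\tfrac12\sum_i\lambda_iu_i^2+\sum_{a\in\mathcal A}c_a\mathbf u^a .\tag{2}$$
Starting from the monomial $u_n$, repeatedly replace one factor $u_i$ by $\mathbf u^a/u_i$, where $a\in\mathcal A$ and $a_i\ge1$. Call the monomials obtained in this way *words*, including $u_n$ itself. A word is *minimal* if no other word divides it. Let $w(\mathcal A)$ be the number of minimal words. It is finite because monomial ideals are finitely generated.

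**Theorem 4.** *For every $\mathcal A$ and $\alpha>0$ there is a nonzero polynomial $\Delta$, in the $\lambda_i$ and finitely many of the $c_a$, such that $\nu(Uy-y)=w(\mathcal A)$ whenever $\Delta\ne0$. For such functions satisfying A2 and A3,*
$$T(f,\alpha)\le w(\mathcal A)-1 .$$

The proof is in Appendix D.

**Remark 2.** For the class of even functions, the minimal words are $u_n$ and the cubic monomials in $\mathbf u'$. The generic bound for this class is therefore $\binom{n+1}3$, and Appendix E shows that this count occurs. The phase retrieval objective used in [1] is an even function.

**Theorem 5.** *Let $n\ge3$ and $d\ge3$, and consider polynomials of degree at most $d$ satisfying A2 and A3.*

*(a) There is a computable number $N(n,d)$ such that $T(f,\alpha)<N(n,d)$ for all such $f$ and $\alpha$.*

*(b) For any $\mathcal A$ with degrees at most $d$, every function (2) with $\Delta\neq0$ satisfies $T(f,\alpha)\le d^{(n-1)(n-2)}$.*

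*(c) For every $\alpha>0$ there is a polynomial of degree $d$, with a saddle of index one and condition number arbitrarily close to $1$, such that*
$$T(f,\alpha)\ge\Big\lfloor\tfrac12(d-1)^{\lfloor(n-1)/2\rfloor}\Big\rfloor .$$
*These turns occur on trajectories with linear exit time. They persist under small changes of the eigenvalues and of the nonzero coefficients.*

Parts (a) and (b) are proved in Appendix D, and part (c) in Appendix E.

### 3.6 Comparison with the prediction from Section 3.1

The prediction $\binom n2$ is the sharp bound for generic saddles, yet the cubics of Theorem 5(c) exceed it exponentially for large $n$. There is no conflict, because the radius in Theorem 3(c) depends on $f$. A small generic perturbation of such a cubic keeps the extra turns at a fixed radius and loses them in smaller balls. Theorem 3(b) also shows that, from dimension three on, no bound can depend on the Hessian and the step size alone.

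## 4. Conclusion

Near a nondegenerate analytic saddle, the unstable projection consists of a bounded number of monotone pieces, however long the trajectory stays. We have found the sharp number in dimensions two and three and for generic functions in every dimension.

The growth rate for polynomials is not fully determined. For generic coefficients on a prescribed set of monomials, the worst case lies between $d^{\Omega(n)}$ and $d^{O(n^2)}$. For arbitrary coefficients and $n\ge4$, our bound is computable but not explicit. We have also not estimated the radius $\epsilon_0$.

## Appendices

We use the following standard facts [15, 16]. The ring $\mathcal R$ is Noetherian and local. For an ideal $I$ in a Noetherian local ring with maximal ideal $\mathfrak m$:

- Elements generate $I$ if and only if their classes span $I/\mathfrak mI$ (Nakayama).
- $I\cap\mathfrak m^r\subset\mathfrak mI$ for all large $r$ (Artin–Rees).
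- $\bigcap_j\mathfrak m^j=0$ (Krull).

### A. Proofs of Lemmas 1 and 2 (passage estimate and exact recurrence)

**Proof of Lemma 1.** Since $\mathbf Q$ is invertible, in a small ball we have $\mathbf x_{k\pm1}=\mathbf Q^{\pm1}\mathbf x_k+O(\|\mathbf x_k\|^2)$ for $0<k<K$. Every $q_i^2+q_i^{-2}$ exceeds $2$, so we can choose $\sigma\in(0,1)$ with $\sigma^2+\sigma^{-2}<\min_i(q_i^2+q_i^{-2})$. For small $\epsilon$,
$$\|\mathbf x_{k-1}\|^2+\|\mathbf x_{k+1}\|^2\ge(\sigma^2+\sigma^{-2})\|\mathbf x_k\|^2 .$$
Put $e_k=\|\mathbf x_k\|^2-\epsilon^2(\sigma^{2k}+\sigma^{2(K-k)})$. Then $e_0,e_K\le0$ and $e_{k-1}+e_{k+1}\ge(\sigma^2+\sigma^{-2})e_k$. As $\sigma^2+\sigma^{-2}>2$, the sequence cannot have a positive maximum. Hence $e_k\le0$ for all $k$. ∎

**Proof of Lemma 2.** Write $I=I(\phi)$ and $\nu=\nu(\phi)$. The ring homomorphism $U$ preserves $I$ and $\mathfrak m$, so it acts linearly on $V=I/\mathfrak mI$. The classes of $\phi,U\phi,\dots$ span $V$, so the first $\nu$ of them form a basis. By Nakayama's lemma,
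$$U^\nu\phi=\sum_{i<\nu}a_i\,U^i\phi,\qquad a_i\in\mathcal R .$$
This is (1) with $P(t)=t^\nu-\sum_i a_i(\mathbf 0)t^i$ and $b_i=a_i-a_i(\mathbf 0)$. Moreover, $P$ is the characteristic polynomial of $U$ on $V$.

Choose $r$ with $I\cap\mathfrak m^r\subset\mathfrak mI$. Then $V$ is a quotient of $I/(I\cap\mathfrak m^r)$, which is a $U$-invariant subspace of $\mathcal R/\mathfrak m^r$. On the latter space $U$ is triangular in the monomial basis, because $U\mathbf u^\beta$ equals $q^\beta\mathbf u^\beta$ plus terms of higher degree. Every root of $P$ is therefore one of the positive numbers $q^\beta$. ∎

### B. Proofs of Lemmas 3 and 4 (stability of Descartes' bound)

**Proof of Lemma 3.** Let $\mathbf Z_0=(i^{\,l-1})_{i,l=1}^N$ and $\mathbf Z_{k+1}=(\mathbf J+\mathbf E_k)\mathbf Z_k$.

*Step 1: for small $\eta$, all leading principal minors of $\mathbf Z_0,\dots,\mathbf Z_K$ are positive.*

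Fix $j\le N$ and put $\kappa=\rho_1\cdots\rho_j$. Let $\mathbf w_k$ be $\kappa^{-k}$ times the vector of $j\times j$ minors formed from the first $j$ columns of $\mathbf Z_k$. Its entries are indexed by $j$-element sets $S$ of rows, and the leading minor corresponds to $S_0=\{1,\dots,j\}$. The entries of $\mathbf w_0$ are Vandermonde determinants and are at least $1$.

For $\eta\le1$, the Cauchy–Binet formula gives
$$\mathbf w_{k+1}=(\mathbf W+\mathbf F_k)\mathbf w_k,\qquad \mathbf W=\kappa^{-1}{\textstyle\bigwedge^j}\mathbf J,\qquad \|\mathbf F_k\|\le C\|\mathbf E_k\| .$$
Column $S$ of $\kappa\mathbf W$ is $\bigwedge_{l\in S}(\rho_l\mathbf e_l+\mathbf e_{l-1})$, where $\mathbf e_0=\mathbf 0$. Lowering some indices by one can make two of them equal, but it cannot reverse their order. Hence $\mathbf W$ is nonnegative. It is triangular when the sets are ordered by their sums. Its diagonal entries lie in $(0,1]$, and $W_{S_0S_0}=1$. In particular, $\|\mathbf W^k\|$ grows at most polynomially.

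Put $m_k=(\mathbf W^k\mathbf w_0)_{S_0}$. This sequence is at least $1$, is nondecreasing, and grows at most polynomially.

Any $S$ can be changed into $S_0$ by at most $\ell=N^2$ moves, each lowering one index by one. Each move corresponds to a positive entry of $\mathbf W$, and the diagonal is positive. So row $S_0$ of $\mathbf W^\ell$ is strictly positive. For $k\ge\ell$, it follows that $m_k$ is at least a positive constant times the sum of all entries of $\mathbf W^{k-\ell}$. Therefore
$$\|\mathbf W^k\|\le Cm_k\qquad(k\ge0).$$

We prove by induction that $\|\mathbf w_k-\mathbf W^k\mathbf w_0\|\le m_k/2$ for $k\le K$. If this holds for all $i<k$, then $\|\mathbf w_i\|\le Cm_i$ for those $i$. Using $K-i\ge k-1-i$, we obtain
$$\begin{aligned}\|\mathbf w_k-\mathbf W^k\mathbf w_0\|&\le\sum_{i<k}\|\mathbf W^{k-1-i}\|\,\|\mathbf F_i\|\,\|\mathbf w_i\|\\&\le C\eta\sum_{i<k}m_{k-1-i}\,m_i\,(\sigma^i+\sigma^{k-1-i})\\&\le 2C\eta\,m_k\sum_{i\ge0}m_i\sigma^i .\end{aligned}$$
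The series converges, so a sufficiently small $\eta$, independent of $K$, closes the induction. Thus $(\mathbf w_k)_{S_0}\ge m_k/2>0$.

*Step 2: factorization.*

By Step 1 we can write $\mathbf Z_k=\mathbf L_k\mathbf R_k$, with $\mathbf L_k$ unit lower triangular and $\mathbf R_k$ upper triangular with positive diagonal. Then
$$\mathbf L_{k+1}^{-1}(\mathbf J+\mathbf E_k)\mathbf L_k=\mathbf R_{k+1}\mathbf R_k^{-1}.$$
The left side has ones on the superdiagonal and zeros above it. The right side is upper triangular with positive diagonal. Hence the coordinates of $\boldsymbol\zeta_k=\mathbf L_k^{-1}\mathbf z_k$ satisfy
$$\zeta^{(j)}_{k+1}=d_k^{(j)}\zeta_k^{(j)}+\zeta_k^{(j+1)},\qquad d_k^{(j)}>0,\qquad\zeta^{(N+1)}=0 .\tag{3}$$
The first coordinates of $\boldsymbol\zeta_k$ and $\mathbf z_k$ agree.

*Step 3: counting.*

Divide $\zeta_k^{(j)}$ by $d_0^{(j)}\cdots d_{k-1}^{(j)}$. By (3), the increments of the resulting sequence have the signs of $\zeta_k^{(j+1)}$. Between a nonnegative term and a later nonpositive term there is a nonpositive increment, and the same holds with the signs reversed. Hence
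$$S^+(\zeta^{(j)})\le S^+(\zeta^{(j+1)})+1 .$$
Suppose $\zeta^{(1)}$ is not identically zero, and let $j_*$ be the largest index for which $\zeta^{(j_*)}$ is not identically zero. By (3), that sequence has a constant strict sign, so its $S^+$ is zero. Therefore $S^+(\zeta^{(1)})\le j_*-1\le N-1$. ∎

**Proof of Lemma 4.** Let $\rho_1\ge\dots\ge\rho_N$ be the roots of $P$. Put $\phi_1=\phi$ and $\phi_{j+1}=(U-\rho_j)\phi_j$. Along a trajectory,
$$\phi_j(\mathbf x_{k+1})=\rho_j\phi_j(\mathbf x_k)+\phi_{j+1}(\mathbf x_k).$$
By (1), $\phi_{N+1}=P(U)\phi$ is a combination of $\phi_1,\dots,\phi_N$ with coefficients $O(\|\mathbf u\|)$. So $\mathbf z_k=(\phi_j(\mathbf x_k))_{j\le N}$ obeys the recursion of Lemma 3 with $\|\mathbf E_k\|\le C\|\mathbf x_k\|$. Lemma 1 gives the required bound on $\mathbf E_k$ once $C\epsilon\le\eta$. ∎

### C. Proof of Theorem 3 (upper bounds)

**Parts (a) and (b).** We first show that $I(Uy-y)=I(y)$. The inclusion $\subset$ is clear. For the converse, let $\mathfrak n$ be the maximal ideal of $\mathcal R/I(Uy-y)$.

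The germ $Uy-y$ has linear part $(q_n-1)y$, so the class of $y$ lies in $\mathfrak n^2$. Thus, for $j\ge1$, the space $\mathfrak n^j/\mathfrak n^{j+1}$ is spanned by monomials of degree $j$ in $\mathbf u'$. The operator $U$ multiplies each of these by a number in $(0,1)$, so $U-1$ is injective on that space. The class of $y$ is fixed by $U$. It therefore lies in every $\mathfrak n^j$, and it is zero by Krull's theorem. This proves the equality.

Let $\psi(\mathbf u')=\partial_yf(\mathbf u',0)$. Since $Uy\equiv-\alpha\psi$ modulo $y$, the ideal $I(y)$ contains $y$ and $\psi$. If $\psi=0$, then $I(y)=(y)$ and Theorem 2 gives $T=0$.

If $n=2$, then $I(y)/(y)$ is an ideal in the ring $\mathbb R\{u_1\}$ of convergent power series in one variable, so it is principal. Hence $\nu\le2$ and $T\le1$.

Let $n=3$ and let $\psi$ have order $p$. After a linear change of $(u_1,u_2)$, the series $\psi(0,u_2)$ has order $p$. By the Weierstrass division theorem [16], $\mathcal R/(y,\psi)$ is a free module of rank $p$ over the principal ideal domain $\mathbb R\{u_1\}$. Its submodule $I(y)/(y,\psi)$ therefore has at most $p$ generators. Hence $\nu\le p+2$ and $T\le p+1$. For a polynomial of degree $d$ we have $p\le d-1$.

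**Part (c).** Let $N=1+\binom n2$, and let $\mathbf z(\mathbf u)\in\mathbb R^N$ have the entries $y$ and $u_iu_j$ for $i\le j<n$. Taylor's theorem gives
$$\begin{aligned}g_n&=q_ny-\tfrac\alpha2\sum_{i,j<n}\partial_i\partial_j\partial_nf(\mathbf 0)\,u_iu_j+O\big(|y|\|\mathbf u\|+\|\mathbf u\|^3\big),\\ g_ig_j&=q_iq_ju_iu_j+O(\|\mathbf u\|^3).\end{aligned}$$
Near the origin $\|\mathbf u\|^2\le C\|\mathbf z\|$, so both remainders are $O(\|\mathbf u\|\|\mathbf z\|)$. Consequently,
$$\mathbf z\circ g=\big(\mathbf A+O(\|\mathbf u\|)\big)\mathbf z$$
for a constant matrix $\mathbf A$.

The diagonal entries $q_n$ and $q_iq_j$ of $\mathbf A$ are distinct, positive and different from $1$. All other entries of its first row are nonzero, and its remaining entries vanish. Hence every eigenvector of $\mathbf A$ has a nonzero first coordinate. Writing the rows
$$\mathbf r_i=\mathbf e_1^T(\mathbf A-\mathbf I)\mathbf A^i,\qquad 0\le i<N,$$
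in an eigenbasis gives a Vandermonde matrix with nonzero column factors. So these rows are independent.

For $\phi=Uy-y$ and $0\le i\le N$ we have $U^i\phi=(\mathbf r_i+O(\|\mathbf u\|))\mathbf z$, with $\mathbf r_N$ defined by the same formula. Near the origin, $\mathbf z$ is therefore a bounded matrix times $(U^i\phi)_{i<N}$. If $P$ is the characteristic polynomial of $\mathbf A$, the Cayley–Hamilton theorem gives $P(U)\phi=O(\|\mathbf u\|)\,\mathbf z$. Thus $\phi$ has a positive recurrence of order $N$, and Lemma 4 gives $T\le N-1$. ∎

### D. Proofs of Theorem 4 and Theorem 5(a,b) (counting words)

**Proof of Theorem 4.** Let $\mathcal M\subset\mathcal R$ be the ideal generated by the minimal words. A germ belongs to $\mathcal M$ exactly when each of its monomials is divisible by a minimal word. The minimal words form a basis of $V=\mathcal M/\mathfrak m\mathcal M$.

Since
$$g_i=q_iu_i-\alpha\sum_{a\in\mathcal A}a_ic_a\,\mathbf u^a/u_i,$$
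applying $U$ to a word gives a series of words. Hence $U$ preserves $\mathcal M$, and on $V$ it acts by
$$U\mathbf u^\gamma=q^\gamma\mathbf u^\gamma+\sum_{|\gamma'|>|\gamma|}A_{\gamma'\gamma}\mathbf u^{\gamma'} .$$
The coefficients are polynomials in the $\lambda_i$ and finitely many $c_a$.

Let $\Delta$ be the determinant of the vectors $U^i(Uy-y)\in V$, for $0\le i<w(\mathcal A)$. If $\Delta\ne0$, Nakayama's lemma gives $I(Uy-y)=\mathcal M$. Then $\nu(Uy-y)=w(\mathcal A)$, and Theorem 2 applies.

It remains to find one parameter value with $\Delta\ne0$. Set the relevant $c_a$ equal to $-1$. Then $A_{\gamma'\gamma}\ge0$, with strict inequality when $\mathbf u^{\gamma'}$ arises from $\mathbf u^\gamma$ by one replacement. Choose the $q_i$ close to $2$ so that, over the minimal words, the numbers $q^\gamma$ are distinct, exceed $1$, and increase with the degree.

For each minimal word $\mathbf u^\beta$, define a linear form $\ell_\beta$ on $V$ as follows. It equals $1$ on $\mathbf u^\beta$ and $0$ on the other minimal words of degree at least $|\beta|$. In lower degrees it is determined recursively by
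$$(q^\beta-q^\gamma)\,\ell_\beta(\mathbf u^\gamma)=\sum_{\gamma'}A_{\gamma'\gamma}\,\ell_\beta(\mathbf u^{\gamma'}).$$
Then $\ell_\beta\circ U=q^\beta\ell_\beta$, and all these values of $\ell_\beta$ are nonnegative.

A replacement applied to a nonminimal word gives a nonminimal word. Indeed, the replacement acts either on a word that properly divides it or on the cofactor. So a derivation of $\mathbf u^\beta$ from $y$ passes only through minimal words. Following it backwards gives $\ell_\beta(y)>0$. Finally,
$$\ell_\beta\big(U^i(Uy-y)\big)=(q^\beta)^i(q^\beta-1)\,\ell_\beta(y),$$
and Vandermonde's formula gives $\Delta\ne0$. ∎

**Proof of Theorem 5(a).** Let $g$ be the polynomial map of degree $d-1$ that fixes the origin and has indeterminate coefficients, and let $\phi=Uy-y$. Work in the polynomial ring over $\mathbb Q$ in these coefficients and $\mathbf u$. By Hilbert's basis theorem,
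$$U^N\phi\in(\phi,\dots,U^{N-1}\phi)$$
for some $N=N(n,d)$. Such an $N$ can be found by successive ideal membership tests. The relation survives the substitution of real coefficients, and it shows that $(\phi,\dots,U^{N-1}\phi)$ is invariant under $U$. Hence $\nu(\phi)\le N$, and Theorem 2 applies. ∎

**Proof of Theorem 5(b).** Represent a derivation by a tree whose nodes are labeled by variables. The root has label $u_n$, each internal node has between $2$ and $d-1$ children, and the word is the product of the leaves.

If a label repeats along a path from the root, replace the subtree at the upper occurrence by the subtree at the lower one. This produces a word that properly divides the original. So the tree of a minimal word has depth at most $n-1$, and the word has degree at most $E=(d-1)^{n-1}$.

Apart from $u_n$, the minimal words involve only $u_1,\dots,u_{n-1}$. None divides another, so each is determined by its first $n-2$ exponents. Hence
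$$w(\mathcal A)-1\le(E+1)^{n-2}\le d^{(n-1)(n-2)} .\qquad∎$$

### E. Trajectories with many turns

**Proof of Lemma 5.** The map $g_0$ is continuous, commutes with every $\mathbf D_s$, and multiplies each coordinate $u_i$ of weight one by $q_i$. We may therefore assume that the leading part of the given initial point $\boldsymbol\xi$ has norm one. Fix $K$ such that the $m$ sign changes occur within $K$ steps. For a small fixed $\tau>0$, they also occur on the trajectory from $\boldsymbol\xi+\tau\mathbf e_n$.

Apply $\mathbf D_\epsilon$ to these two initial points. Then multiply each leading part by the factor $1-o(1)$ that makes the total norm equal to $\epsilon$. After rescaling by $\mathbf D_\epsilon^{-1}$, the first $K$ iterates of $g$ converge to those of $g_0$. For $1\le k\le K$, the ratio $\|\mathbf x_k\|/\epsilon$ converges to a number below one. Both trajectories therefore make at least $m$ turns before exiting.

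To bound the exit time we compare the two trajectories, as in the coupling argument of [4]. Their initial $y$-coordinates differ by $\tau\epsilon^{\omega_n}$. The squared norms of their leading parts differ by $O(\epsilon^{2\omega_n})$, so those parts differ by $O(\epsilon^{2\omega_n-1})=o(\epsilon^{\omega_n})$. Their other coordinates agree. The initial difference therefore lies in the cone $\|\mathbf u'\|\le|y|$.

While both trajectories stay in the ball, each step multiplies their difference by $\mathbf Q+O(\epsilon)$. This preserves the cone and multiplies $|y|$ by at least $(1+q_n)/2$. The difference cannot exceed $2\epsilon$, so one of the two trajectories exits within $O(\log\epsilon^{-1})$ steps. ∎

**Sharpness in Theorem 3.** Let $p\ge2$, and let $m=\binom{n+p-2}{p}$ be the number of monomials $\mathbf u^\beta$ of degree $p$ in $\mathbf u'$. Choose a spectrum of index one, satisfying A3, for which the corresponding numbers $q^\beta$ are distinct.

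The $m+1$ numbers $q_n$ and $q^\beta$ are distinct and different from $1$. By Vandermonde's formula, we can choose coefficients such that the sequence
$$y_k=c_0q_n^k+\sum_\beta c_\beta(q^\beta)^k$$
satisfies $y_{k+1}-y_k=(-1)^k$ for $0\le k\le m$. Put
$$f=\tfrac12\sum_i\lambda_iu_i^2+y\,\psi(\mathbf u'),\qquad \psi=\alpha^{-1}\sum_\beta(q_n-q^\beta)c_\beta\mathbf u^\beta .$$
With weights $(1,\dots,1,p)$, the limit map is
$$g_0(\mathbf u',y)=\big(q_1u_1,\dots,q_{n-1}u_{n-1},\ q_ny-\alpha\psi(\mathbf u')\big).$$
The sequence $(q_1^k,\dots,q_{n-1}^k,y_k)$ is a trajectory of $g_0$. Lemma 5 gives $T\ge m$, with linear exit time.

The number $m$ equals $1$ for $n=2$ and $p+1$ for $n=3$. It equals $\binom n2$ for $p=2$. For $p=3$ the function is even and $m=\binom{n+1}3$.

For $p=2$, every $C^4$ function has a limit map of this form, with $\psi$ the quadratic part of $\partial_yf(\mathbf u',0)$. The $m$ sign changes persist under small changes of the spectrum and of $\psi$. The hypotheses of (c) are open and dense, so equality holds on a nonempty open set. ∎

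**Proof of Theorem 5(c).** Put $p=d-1$, $m=\lfloor(n-1)/2\rfloor$ and $M=p^m$. We may assume $n=2m+1$, since for even $n$ we can add a decoupled stable coordinate. Use the variables $z_1,\dots,z_m\in\mathbb C\cong\mathbb R^2$ and $y\in\mathbb R$. For $0\le\delta<1/4$, define
$$\alpha f=\tfrac14\sum_{j\le m}|z_j|^2+\tfrac\delta2(\operatorname{Im}z_1)^2-\tfrac14y^2-\sum_{j<m}a_j\operatorname{Re}(\bar z_{j+1}z_j^p)-a_m\,y\operatorname{Re}z_m^p ,$$
where $a_j=2^{-p^j}-\frac12$ for $j<m$ and $a_m=2^{-M}-\frac32$. The saddle has index one and condition number $1+2\delta$, and A3 holds.

Give $z_j$ the weight $p^{j-1}$ and $y$ the weight $M$. In the update of $z_j$, the term containing the next variable has weight $(2p-1)p^{j-1}>p^{j-1}$, so it disappears in the limit. Thus $g_0$ is
$$z_1\mapsto \mathbf Q_\delta z_1,\qquad z_{j+1}\mapsto\tfrac12z_{j+1}+a_jz_j^p,\qquad y\mapsto\tfrac32y+a_m\operatorname{Re}z_m^p ,$$
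where $\mathbf Q_\delta=\operatorname{diag}(\frac12,\frac12-\delta)$.

We construct an invariant surface $z_j=h_j(z_1)$, $y=h(z_1)$. Here $h_1(z)=z$, while $h_j$ and $h$ are homogeneous polynomials in $(\operatorname{Re}z,\operatorname{Im}z)$ of degrees $p^{j-1}$ and $M$. Invariance means
$$h_{j+1}\circ\mathbf Q_\delta-\tfrac12h_{j+1}=a_jh_j^p,\qquad h\circ\mathbf Q_\delta-\tfrac32h=a_m\operatorname{Re}h_m^p .$$
On homogeneous polynomials of degree at least two, composition with $\mathbf Q_\delta$ is diagonal with eigenvalues in $(0,\frac14]$. These equations therefore have unique solutions, which depend continuously on $\delta$. At $\delta=0$ the solutions are $h_j=z^{p^{j-1}}$ and $h=\operatorname{Re}z^M$.

On this surface, the increment of $y$ is $h(\mathbf Q_\delta z_1)-h(z_1)$. It is homogeneous in $z_1$, and at $\delta=0$ it equals
$$(2^{-M}-1)\,|z_1|^M\cos(M\arg z_1).$$
For $0\le l\le\lfloor M/2\rfloor$, choose a closed arc of positive length in $(0,\pi/2)$, near $l\pi/M$, on which $(-1)^l\cos M\theta\ge\frac12$. For all small $\delta$, the increment has alternating signs on these arcs.

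Each step multiplies $\tan(\arg z_1)$ by $1-2\delta$. For small $\delta>0$, a trajectory that starts in the last arc therefore visits all the arcs in order. Its increments change sign at least $\lfloor M/2\rfloor$ times, and Lemma 5 gives the lower bound.

Changing the eigenvalues and the nonzero coefficients does not change the weights of the monomials. The limit map varies continuously, so these finitely many sign changes persist. ∎

### F. Counterexamples without A1 or A3 (proof of Proposition 1)

Write $u=u_1$, and take
$$f=\tfrac12(\lambda_1u^2+\lambda_2y^2)+y\,\psi(u).$$

Suppose first that $0<q_1<1$. Put $y_k=(-1)^ke^{-k^2}$ and $c_k=(q_2y_k-y_{k+1})/\alpha$. Let $\chi$ be smooth, equal to $1$ near $1$, and supported in $(q_1^{1/2},q_1^{-1/2})$. Define
$$\psi(u)=\sum_{k\ge0}c_k\,\chi(u/q_1^k).$$
The summands have disjoint supports, and $c_kq_1^{-rk}\to0$ for every $r$. So $\psi$ is smooth and all its derivatives vanish at zero.

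Since $\psi(q_1^k)=c_k$ and $\psi'(q_1^k)=0$, the sequence $(q_1^k,y_k)$ is a trajectory of gradient descent. Its norm decreases to zero, and every tail makes infinitely many turns. Hence $T=\infty$.

Suppose next that $-1<q_1<0$, and take $\psi(u)=u^3$. With weights $(1,3)$, the limit map is $(u,y)\mapsto(q_1u,\ q_2y-\alpha u^3)$. It has the trajectory
$$\Big(q_1^k,\ \frac{\alpha\, q_1^{3k}}{q_2-q_1^3}\Big),$$
whose increments alternate forever. Lemma 5, applied for each $m$, gives $T=\infty$. ∎
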